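# Finite Correction Cost Does Not Imply Root-$n$ Estimation: Minimax Rates for Difference-in-Differences with Covariate Exclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In difference-in-differences with covariate exclusions, the treatment odds depend on one covariate vector and untreated outcome growth on another. For nonatomic vectors, Escanciano and Terschuur (2026) show that an exact second-order correction with finite variance exists if and only if the ratio of the joint law to the product of the marginals is square integrable. We determine what can be achieved when this ratio is unknown. Suppose that outcomes are bounded, overlap holds, and each vector is uniform on $[0,1]^d$ among controls. Let the odds, the control regression, and the ratio have Hölder orders $s_a,s_\mu>0$ and $s_R\ge0$, where $s_R=0$ leaves the dependence unrestricted. Root-$n$ estimation is then possible if and only if $s_a+s_\mu+s_R\ge d/2$. Below this threshold the minimax rate is
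$$n^{-(2s_++2s_R+s_-)/(d+2s_++2s_R)},\qquad s_+=\max(s_a,s_\mu),\quad s_-=\min(s_a,s_\mu).$$
The bounds match up to constants, apart from a logarithmic gap when $s_R=0$ and $s_a=s_\mu$. The lower bound holds with a constant treatment effect and arbitrarily close to independence, so bounding the correction cost does not improve the exponent. If the marginal densities are unknown and merely bounded above and away from zero, the variance of the oracle doubly robust moment is attained strictly above the same threshold. The results extend to unequal dimensions.

**Keywords:** Second-order Neyman orthogonality; minimax lower bounds; difference-in-differences; exclusion restrictions; doubly robust estimation.

## 1 Introduction

A doubly robust moment has a bias equal to a product of two nuisance errors. When both nuisance functions depend on the same continuous covariates, no pairwise correction with finite variance removes this product. In the same setting, root-$n$ estimation fails if the functions are rough. It is tempting to read the first fact as the cause of the second, and to expect root-$n$ estimation whenever the correction has finite variance.

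Escanciano and Terschuur (2026), henceforth ET, supply a model in which this expectation can be tested. They study difference-in-differences (DiD) when assignment depends on covariates $U$ and untreated outcome growth on covariates $V$. For nonatomic $U$ and $V$, the correction cost is finite exactly when the joint law of $(U,V)$ among controls has a square-integrable density $R$ relative to the product of its marginals. The corrected moment then has variance of order $1/n$, with no smoothness condition. This is an oracle variance, because the correction depends on $R$. The feasible estimator of ET needs additional rate conditions.

We ask how far such conditions can be weakened, allowing any estimator. With uniform marginals we find the exact threshold for root-$n$ estimation and the minimax rate below it. The rate is sharp up to constants, except in a balanced case where a logarithmic gap remains. With unknown marginal densities bounded above and away from zero, we obtain the same threshold, leaving only its boundary undecided.

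The answer separates correction cost from statistical difficulty. Let both nuisance functions be Hölder-$s$ on $[0,1]^d$, with $s<d/4$ and uniform marginals. If $U=V$, the cost is infinite and the classical rate $n^{-4s/(d+4s)}$ is attainable. If $R$ is known only to lie between $0.99$ and $1.01$, the cost is bounded, yet the minimax rate is the slower $n^{-3s/(d+2s)}$, up to logarithms. That rate is attainable under arbitrary dependence, so the bound on $R$ does not improve the exponent at all.

The main step is the lower bound. It perturbs the odds, the regression, and the density ratio at a number of resolutions that grows like $\log n$. Contributions from neighboring resolutions alternate in sign. They cancel exactly in all but a few rare configurations of the sample, but they do not cancel in the parameter.

### 1.1 Relation to existing results

The DiD parameter and its doubly robust moment come from Abadie (2005) and Sant'Anna and Zhao (2020). Hahn (2004) studies first-order efficiency under covariate exclusions. Ritov and Bickel (1990) show that a finite first-order information bound need not be attainable. Our lower bound is a quantitative counterpart for the second-order bound of ET. It does not contradict their theorems, which state that bound for oracle moments.

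The exponent $4s/(d+4s)$ governs integral functionals of a density, including cubic ones (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). It also governs doubly robust functionals with a known or sufficiently smooth covariate density (Robins et al., 2008, 2009, 2017). The lower bounds there use random signs at one resolution. Recently, Aronow and Lopatto (2026) and Hou and Li (2026) have shown that a rough covariate density slows the estimation of a residual variance and of a conditional treatment effect. In our lower bound each nuisance function has a known uniform design, and the difficulty comes from the dependence between the two designs. We know of no earlier lower bound for this problem.

Several tools are borrowed. Bumps whose squares sum to one, and the factorization of a mixture over clusters of nearby observations, appear in Aronow and Lopatto (2026); see also Shen et al. (2020). A single term of our density perturbation resembles a bipartite block model (Florescu and Perkins, 2016). Hyperbolas of resolutions arise in the third-order estimators of Robins et al. (2008). The new element is the cancellation along such a curve in a lower bound. Our estimators use undersmoothed first steps on separate samples, following Newey and Robins (2018), McGrath and Mukherjee (2022), and McClean et al. (2024).

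Section 2 states the problem. Section 3 gives the minimax rate and its implications, Section 4 constructs the estimators, and Section 5 concludes. Proofs are in the appendices.

## 2 The problem: an exact correction with an unknown kernel

We observe $n$ iid copies of $W=(D,Y,X)$. Here $D\in\{0,1\}$ is treatment, $Y\in[-1,1]$ is outcome growth, and $X=(U,V)\in[0,1]^{d_U}\times[0,1]^{d_V}$. The exclusions are
$$\frac{\mathbb P(D=1\mid X)}{\mathbb P(D=0\mid X)}=a(U),\qquad \mathbb E[Y\mid D=0,X]=\mu(V).\tag{2.1}$$
The target is $\theta=\mathbb E[Y-\mu(V)\mid D=1]$, the effect on the treated under the usual DiD assumptions.

Let $Q$ be the law of $X$ among controls, with marginals $Q_U$ and $Q_V$. Write $R=dQ/d(Q_U\otimes Q_V)$ when this density exists. Unmarked norms and inner products are those of $L_2(Q_U)$ or $L_2(Q_V)$. The operator $Tf=\mathbb E_Q[f(V)\mid U]$ has norm one. The covariate law of the treated has density $w=a/\mathbb E_Qa$ relative to $Q$, so
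$$\theta=\mathbb E[Y\mid D=1]-\langle w,T\mu\rangle.\tag{2.2}$$

For $s>0$, let $\|f\|_{C^s}$ be the largest of the sup norms of the derivatives of $f$ up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order. Put $\|f\|_{C^0}=\|f\|_\infty$.

**Assumption 1 (Model).** Fix $s_a,s_\mu>0$, $s_R\ge0$, and $H>1$. The class $\mathcal P$ consists of the laws that satisfy (2.1) and the following conditions.

(i) The odds $a$, the variance $\operatorname{Var}(Y\mid D=0,X)$, and the Lebesgue densities $q_U,q_V$ of $Q_U,Q_V$ take values in $[1/H,H]$.

(ii) $\|a\|_{C^{s_a}}\le H$ and $\|\mu\|_{C^{s_\mu}}\le H$.

(iii) If $s_R>0$, then $R$ exists and $\|R\|_{C^{s_R}}\le H$. If $s_R=0$, the dependence between $U$ and $V$ is unrestricted.

This assumption is in force throughout. Constants $C$ do not depend on $n$ or on the law in $\mathcal P$.

With $\pi_1=\mathbb P(D=1)$, the normalized doubly robust moment and its variance are
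$$\phi_D=\frac{\psi-\theta D}{\pi_1},\qquad \psi=\{D-(1-D)a(U)\}\{Y-\mu(V)\},\qquad V_D=\mathbb E[\phi_D^2].$$
By Theorem 7 of ET, an exact square-integrable second-order correction exists if and only if $R\in L_2(Q_U\otimes Q_V)$. In that case $\phi_D$ is the only correctable normalized moment, and the minimum oracle variance is
$$V_{2,n}^*=\frac{V_D}{n}+\frac{2\,\mathbb E[k_{\min}^2]}{n(n-1)},\qquad \mathbb E[k_{\min}^2]\le C\int R^2\,dQ_U\,dQ_V,\tag{2.3}$$
where $k_{\min}$ is the correcting kernel of least norm.

If $R$ is square integrable and known, smoothness is indeed unnecessary. The average of $R(U_i,V_j)Y_j$ over treated $i$ and control $j$ is unbiased for $\langle w,T\mu\rangle$, with variance of order $1/n$. To measure what is lost when $R$ is unknown, define, for $\mathcal P'\subseteq\mathcal P$,
$$\mathfrak r_n(\mathcal P')=\inf_{\widehat\theta}\ \sup_{P\in\mathcal P'}\big\{\mathbb E_P(\widehat\theta-\theta(P))^2\big\}^{1/2}.$$

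**Running example: a constant effect near independence.** Let $\mathcal P^{\rm u}$ contain the laws in $\mathcal P$ with $q_U=q_V=1$. For $\nu>0$, let $\mathcal P^{\rm u}_\nu\subset\mathcal P^{\rm u}$ contain those for which $R$ exists and
$$\mathbb E[Y\mid D,X]=\theta D+\mu(V),\qquad \|R-1\|_\infty\le\nu.$$
This is a partially linear model with nearly independent assignment and outcome covariates. By (2.3), $nV_{2,n}^*$ is uniformly bounded on it.

## 3 The minimax rate

### 3.1 Lower and upper bounds

Put
$$\alpha=\frac{s_a}{d_U},\quad \beta=\frac{s_\mu}{d_V},\quad \kappa_U=\frac{s_R}{d_U},\quad \kappa_V=\frac{s_R}{d_V},\quad \sigma=\alpha+\beta+\max(\kappa_U,\kappa_V),$$
and define
$$g(x,y)=\frac{2\max(x,y)+\min(x,y)}{1+2\max(x,y)},\qquad \gamma=\max\{g(\alpha+\kappa_U,\beta),\ g(\alpha,\beta+\kappa_V)\}.\tag{3.1}$$
Since $g(x,y)<1/2$ exactly when $x+y<1/2$, we have $\gamma<1/2$ exactly when $\sigma<1/2$. Call the indices *balanced* if $\sigma<1/2$ and a pair attaining the maximum in (3.1) has equal entries.

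**Theorem 1 (Lower bound near independence).** *Suppose $\sigma<1/2$. For every $\nu>0$ there is $c_\nu>0$ such that, for all large $n$,*
$$\mathfrak r_n(\mathcal P^{\rm u}_\nu)\ge\begin{cases}c_\nu\,n^{-\gamma}&\text{if the indices are not balanced,}\\ c_\nu\,n^{-\gamma}(\log n)^{-3}&\text{if they are balanced.}\end{cases}$$

**Theorem 2 (Minimax rate).** *For all indices, $\mathfrak r_n(\mathcal P^{\rm u})\le Cn^{-\min(\gamma,1/2)}$. Unless the indices are balanced, every class $\mathcal P'$ with $\mathcal P^{\rm u}_\nu\subseteq\mathcal P'\subseteq\mathcal P^{\rm u}$ satisfies*
$$\mathfrak r_n(\mathcal P')\asymp n^{-\min(\gamma,1/2)}.$$
*For all indices, root-$n$ estimation on such a class is possible if and only if $\sigma\ge1/2$.*

Suppose $d_U=d_V=d$ and $\sigma<1/2$. Both pairs in (3.1) then sum to $\sigma$, and $t\mapsto(t+\sigma)/(1+2t)$ is strictly increasing. Hence
$$\gamma=\frac{2s_++2s_R+s_-}{d+2s_++2s_R},\qquad s_+=\max(s_a,s_\mu),\quad s_-=\min(s_a,s_\mu),$$
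and the indices are balanced only when $s_R=0$ and $s_a=s_\mu$. The threshold depends on total smoothness alone. Unlike the classical rate, the rate below the threshold also depends on how smoothness is divided between the two nuisance functions.

### 3.2 Correction cost and statistical difficulty

When $s_R=0$, the class $\mathcal P^{\rm u}$ allows every coupling of the two uniform marginals, including those with infinite correction cost.

**Corollary 1 (The cost does not determine the rate).** *Let $s_R=0$ and $\sigma=\alpha+\beta<1/2$.*

(a) *For every $\nu>0$, the minimax exponent is $g(\alpha,\beta)$ both on $\mathcal P^{\rm u}$ and on its subclass with $\int R^2\le1+\nu$. If $\alpha\ne\beta$, the two minimax risks have the same order.*

(b) *If $d_U=d_V$, the subclass of $\mathcal P^{\rm u}$ with $U=V$ has infinite correction cost at every law. Its minimax risk is at most $Cn^{-2\sigma/(1+2\sigma)}$, and $2\sigma/(1+2\sigma)>g(\alpha,\beta)$.*

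The upper bound in (b) is the classical one and is included for comparison. A known dependence with infinite cost is thus easier, by a power of $n$, than an unknown dependence with bounded cost.

**Example, cont.** Take Lipschitz nuisance functions, $s_R=0$, and $d_U=d_V=8$. On $\mathcal P^{\rm u}_\nu$ the oracle standard deviation $(V_{2,n}^*)^{1/2}$ is $O(n^{-1/2})$. The minimax rate is $n^{-3/10}$ up to logarithms, however small $\nu$ is. With $U=V$, the rate $n^{-1/3}$ is attainable.

### 3.3 The least favorable laws

This subsection is informal; Appendix A contains the proof.

Decompose $a$ and $\mu$ into resolutions with $k_0<\dots<k_N$ cells, where $k_0\asymp n$. The term $\langle w,T\mu\rangle$ becomes the total of a table. Its $(j,l)$ entry pairs resolution $j$ of the odds with resolution $l$ of the regression.

Two observations with nearby values of $U$ are informative about a row sum, which can be estimated with variance $k_j/n^2$. Nearby values of $V$ do the same for column sums. An individual entry calls for three observations, the first two close in $U$ and the last two close in $V$. The variance is then $k_jk_l/n^3$.

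To hide a total of size $r$, take $k_N$ to be a large multiple of $n^2r^2$. The last row sum and the last column sum are then lost in noise, as are the entries with $k_jk_l\gtrsim k_0k_N$. The other row and column sums should vanish. For $N=3$, these requirements are met by
$$r\begin{pmatrix}0&0&-1&1\\0&-1&1&0\\-1&1&0&0\\1&0&0&0\end{pmatrix}.$$
Smoothness restricts the entries most severely at one end of this staircase. For a pair $(x,y)$ in (3.1), the restriction is $r\lesssim k_N^{-\max(x,y)}n^{-\min(x,y)}$, which gives the exponent $g(x,y)$. When $U=V$ the table is diagonal, and no such cancellation is possible.

The proof controls configurations of any number of observations. It also bends the staircase slightly away from the hyperbola $k_jk_l=k_0k_N$, which removes logarithmic losses outside the balanced case.

## 4 Feasible estimation

Divide $[0,1]^{d_U}$ into $k_U$ congruent cubes. Let $p_U$ be a Lebesgue-orthonormal basis of the functions that are polynomials of degree at most $\lceil\max(s_a,s_\mu,s_R)\rceil$ on each cube. Define $k_V$ and $p_V$ likewise, and put
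$$\mathcal B(k_U,k_V)=k_U^{-\alpha}k_V^{-\beta}\min(k_U^{-\kappa_U},k_V^{-\kappa_V}).$$
Neither estimator below estimates $R$.

### 4.1 Known or smooth marginals

Let $\widetilde q_U,\widetilde q_V$ be fixed working densities with values in $[1/H,H]$; they need not integrate to one. Put $\Gamma_U=\int p_Up_U'\widetilde q_U$ and $\Gamma_V=\int p_Vp_V'\widetilde q_V$.

Using the treatment indicators alone, choose disjoint treated samples $\mathcal T_1,\mathcal T_2$ and disjoint control samples $\mathcal C_1,\mathcal C_2$, each of size $\lfloor n/(4+4H)\rfloor$. Set $\widehat\theta=0$ if this size is zero or the choice is impossible. Otherwise, writing $\mathbb P_I$ for the average over $I$, define
$$\widehat w=p_U'\Gamma_U^{-1}\mathbb P_{\mathcal T_1}[p_U(U)],\qquad \widehat\mu=p_V'\Gamma_V^{-1}\mathbb P_{\mathcal C_1}[p_V(V)Y],$$
$$\widehat\theta=\mathbb P_{\mathcal T_2}[Y-\widehat\mu(V)]-\mathbb P_{\mathcal C_2}[\widehat w(U)\{Y-\widehat\mu(V)\}].\tag{4.1}$$

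**Proposition 1 (Risk bound).** *For every $P\in\mathcal P$, with $e_q=\|\widetilde q_U-q_U\|+\|\widetilde q_V-q_V\|$,*
$$\mathbb E(\widehat\theta-\theta)^2\le C\Big\{\frac1n\Big(1+\frac{k_U}n\Big)\Big(1+\frac{k_V}n\Big)+\mathcal B(k_U,k_V)^2+e_q^2\Big\}.$$

Below the threshold, the rate $n^{-\gamma}$ is attained with about $n$ cells for one first step and $n^{2-2\gamma}$ cells for the other. The marginals need not be known if they are smooth enough.

**Corollary 2 (Unknown smooth marginals).** *Suppose $\sigma<1/2$ and $t\ge\gamma\max(d_U,d_V)/(1-2\gamma)$. On the subclass of $\mathcal P$ with $\|q_U\|_{C^t},\|q_V\|_{C^t}\le H$, the minimax risk is at most $Cn^{-\gamma}$ and obeys the lower bound of Theorem 1.*

We do not claim that this condition on $t$ is necessary.

### 4.2 Unknown rough marginals

Above the threshold, the marginals need no smoothness. We avoid inverting an estimated Gram matrix by using constant-step stochastic least squares (see, e.g., Bach and Moulines, 2013). The iteration plays the role of the higher-order terms of Liu et al. (2017).

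Put $n_0=\lfloor n/\log n\rfloor$ and $\eta=(\log n)^3/n$, and take $k_U\asymp k_V\asymp n/(\log n)^7$. Starting from $b_0=0$, compute
$$b_i=b_{i-1}+\eta\,p_i\{Z_i-(1-D_i)p_i'b_{i-1}\},\qquad i=1,\dots,n_0.\tag{4.2}$$
On one sample of size $n_0$, use $p_i=p_U(U_i)$ and $Z_i=D_i$, and set $\widehat a=p_U'b_{n_0}$. On a second, use $p_i=p_V(V_i)$ and $Z_i=(1-D_i)Y_i$, and set $\widehat\mu=p_V'b_{n_0}$. Let $I$ contain the remaining observations, and let $\widehat\psi$ be $\psi$ evaluated at these fits. Define
$$\widetilde\theta=\mathbb P_I\widehat\psi/\widehat\pi_1,\qquad \widehat\pi_1=\max\{\mathbb P_ID,\ 1/(2+2H)\}.$$

**Theorem 3 (Attaining the oracle variance).** *If $\sigma>1/2$, then*
$$\sup_{P\in\mathcal P}\ n\,\mathbb E_P\Big(\widetilde\theta-\theta-\frac1n\sum_{i=1}^n\phi_D(W_i)\Big)^2\longrightarrow0.$$
*If also $s_R>0$, then $\mathbb E_P(\widetilde\theta-\theta)^2=V_{2,n}^*+o(1/n)$ uniformly on $\mathcal P$.*

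If instead $\sigma<1/2$, Theorem 1 shows that no estimator is uniformly root-$n$ consistent on $\mathcal P$.

For comparison, Theorem 9 of ET requires the product of the errors in the odds, the regression, and the joint covariate density to be $o_p(n^{-1/2})$. With all three Lipschitz and $d_U=d_V=d$, the usual nonparametric rates satisfy this when $2/(2+d)+1/(2+2d)>1/2$, that is, for $d\le3$. For the doubly robust moment, Theorem 3 reaches $d=5$. Theorem 2 gives root-$n$ estimation at $d=6$ with uniform marginals, and Theorem 1 rules it out for $d\ge7$.

## 5 Conclusion

A finite correction cost guarantees that an oracle can remove quadratic bias cheaply. In DiD with covariate exclusions, it does not by itself improve the minimax exponent. What improves it is smoothness of the dependence between the two covariate vectors, which enters the root-$n$ threshold additively.

Two points remain unresolved. We do not determine the logarithmic factor in the balanced case. When the marginals are unknown and rough, we do not determine the rate for $\sigma\le1/2$, although Theorem 1 remains a valid lower bound for $\sigma<1/2$.

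# Appendix

## A Proof of the lower bound in Section 3

Throughout this appendix $\sigma<1/2$ and $n$ is large. The constants $\bar F,C_0,C_1,C_2$ depend only on $d_U$ and $d_V$.

### A.1 Random functions at one resolution

Two points of $[0,1]^d$ *collide at resolution $k$* if their sup-distance on the torus $\mathbb R^d/\mathbb Z^d$ is at most $2k^{-1/d}$. Two independent uniform points do so with probability at most $4^d/k$.

**Lemma 1 (Random bumps).** *For each real $k\ge2^d$ there is a random function $F$ on $[0,1]^d$, linear in finitely many independent uniform signs, with the following properties.*

(a) *Every realization has $\int F=0$, and its derivatives of order $i\ge0$ are bounded by $C_{i,d}\,k^{i/d}$.*

(b) *$\mathbb EF(x)=0$ and $\mathbb EF(x)^2=1$ for every $x$.*

(c) *If $x$ and $x'$ do not collide at resolution $k$, then $F(x)$ and $F(x')$ depend on disjoint sets of signs.*

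*Proof.* Take a smooth $\varphi_0\ge0$ supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}\varphi_0(x-z)^2=1$. One is obtained by normalizing any such bump that is positive on $[-1/2,1/2]^d$. Let $\Xi$ be the distribution function of the first coordinate under the density $\varphi_0/\int\varphi_0$. Put
$$\varphi(x)=\varphi_0(x)\big(\cos2\pi\Xi(x_1),\ \sin2\pi\Xi(x_1)\big)'.$$
The substitution $t=\Xi(x_1)$ gives $\int\varphi=0$, and $\sum_z|\varphi(x-z)|^2=1$.

Let $m=\lceil k^{1/d}\rceil\ge2$. Take independent vectors $\lambda_z$, uniform on $\{-1,1\}^2$ and indexed by $z\in(\mathbb Z/m\mathbb Z)^d$. Set
$$F(x)=\sum_{z\in\mathbb Z^d}\lambda_{z\bmod m}'\,\varphi(mx-z).$$
At each $x$ at most $2^d$ terms are nonzero, and their indices are distinct modulo $m$. Together with periodicity and $\int\varphi=0$, this gives (a) and (b). The vector $\lambda_z$ enters $F(x)$ only if $x$ is within torus distance $1/m$ of $z/m$, which gives (c). ∎

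### A.2 The two mixtures

**Constants.** Put $\chi=0$ in the balanced case and $\chi=1$ otherwise. Let $\mathcal S$ consist of the two pairs in (3.1). If $\chi=1$ and a pair has equal entries, its value of $g$ is below $\gamma$. In that case increase its first entry slightly, keeping $g\le\gamma$.

Every $(x,y)\in\mathcal S$ now has $g(x,y)\le\gamma$, hence $x+y<1/2$, and has $x\ne y$ if $\chi=1$. Since $\max(\alpha,\beta)<1/2$, we can fix $b$ so large that, with $\zeta=(b+1)\max(\alpha,\beta)+1$,
$$b\min(\alpha,\beta)\ge1,\qquad 2\zeta<b,\qquad b|x-y|\ge4\chi\quad\text{for }(x,y)\in\mathcal S.\tag{A.1}$$

**Resolutions.** Let $k_0=2eC_2n$, with $C_2$ specified in Section A.4. Let $N$ be the least integer with $k_02^{(b+\chi/2)N}\ge n^{2-2\gamma}$. For $0\le j\le N$, put
$$k_j=k_02^{bj+\chi\min(j,N/2)},\qquad \tau_j=\chi\min(j,N-j),\qquad \Lambda=\sum_{j=0}^N2^{-\tau_j}.$$
Because $2-2\gamma>1$, we have $N\asymp\log n$ and $n^{2-2\gamma}\le k_N\le Cn^{2-2\gamma}$. Also $1\le\Lambda\le4$ if $\chi=1$, and $\Lambda=N+1$ if $\chi=0$. Finally,
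$$k_jk_{N-j}=k_0k_N2^{\tau_j},\qquad 2^b\le k_{j+1}/k_j\le2^{b+1}.\tag{A.2}$$

**Amplitudes.** For a small constant $c>0$, define
$$\epsilon_j=c\Lambda^{-1}2^{-\tau_j}k_j^{-\alpha},\qquad \delta_l=c\Lambda^{-1}2^{-\tau_l}k_l^{-\beta},\qquad r=c^3\Lambda^{-3}n^{-\gamma}.$$
Constants $C$ below do not depend on $c$. By (A.1) and (A.2),
$$1\le\epsilon_j/\epsilon_{j+1}\le2^\zeta,\qquad 1\le\delta_l/\delta_{l+1}\le2^\zeta.\tag{A.3}$$

Let $\mathcal E=\{(j,l)\in\{0,\dots,N\}^2: j+l\in\{N-1,N\}\}$. We call $j$ the row and $l$ the column of an entry. Define $\rho_{jl}$ on $\mathcal E$ by
$$\epsilon_j\rho_{jl}\delta_l=\begin{cases}r,&j+l=N,\\-r,&j+l=N-1.\end{cases}$$
Each row and column with index below $N$ has two entries of opposite sign. Therefore
$$\sum_l\rho_{jl}\delta_l=0\ \ (j<N),\qquad \sum_j\epsilon_j\rho_{jl}=0\ \ (l<N),\qquad \sum_{\mathcal E}\epsilon_j\rho_{jl}\delta_l=r.\tag{A.4}$$

**Nuisance functions.** Take independent functions $F_j$ on $[0,1]^{d_U}$ and $G_l$ on $[0,1]^{d_V}$ from Lemma 1, at resolutions $k_j$ and $k_l$. Let $\bar F\ge1$ bound all their sup norms. Let $\lambda$ collect their signs, and write $\mathbb E_\lambda$ for the uniform average over $\lambda$. Put
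$$a(u)=\prod_{j=0}^N\{1+\epsilon_jF_j(u)\},\qquad M(v)=\sum_{l=0}^N\delta_lG_l(v),\qquad R(u,v)=1+\sum_{\mathcal E}\rho_{jl}F_j(u)G_l(v).$$

**Lemma 2 (Smoothness).** *For $c\le1$ and every $\lambda$, each of $\|a-1\|_{C^{s_a}}$, $\|M\|_{C^{s_\mu}}$, $\|R-1\|_{C^{s_R}}$, and $\sum_{\mathcal E}|\rho_{jl}|$ is at most $Cc$.*

*Proof.* If the derivatives of a function of each order $i\le\lceil s\rceil$ are $O(m^i)$, with $m\ge1$, then its $C^s$ norm is $O(m^s)$. Lemma 1(a) thus gives
$$\sum_j\epsilon_j\|F_j\|_{C^{s_a}}\le Cc,\qquad \sum_l\delta_l\|G_l\|_{C^{s_\mu}}\le Cc,\qquad \|F_jG_l\|_{C^{s_R}}\le C(k_j^{\kappa_U}+k_l^{\kappa_V}).$$
The second inequality bounds $M$. The first bounds $a-1$, after expanding the product and using $\|f_1f_2\|_{C^s}\le C\|f_1\|_{C^s}\|f_2\|_{C^s}$.

For $R$, take $(x,y)\in\mathcal S$, with larger entry $x_+$ and smaller entry $x_-$. For $(j,l)\in\mathcal E$, put $i=\min(j,N-j)$. Since $l\le N-j$,
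$$k_j^xk_l^y\le k_{N-i}^{x_+}k_i^{x_-}=k_N^{x_+}k_0^{x_-}\,2^{-ib(x_+-x_-)+i\chi x_-}\le Cn^\gamma2^{-3\tau_j}.$$
The last step uses (A.1) and $(2-2\gamma)x_++x_-\le\gamma$, which restates $g(x,y)\le\gamma$. Since $\tau_l\le\tau_j+1$ on $\mathcal E$,
$$\sum_{\mathcal E}|\rho_{jl}|(k_j^{\kappa_U}+k_l^{\kappa_V})\le\frac{cn^{-\gamma}}{\Lambda}\sum_{\mathcal E}2^{\tau_j+\tau_l}\sum_{(x,y)\in\mathcal S}k_j^xk_l^y\le\frac{Cc}\Lambda\sum_j2^{-\tau_j}=Cc.$$
This proves the last two bounds. ∎

Take $c$ small enough that $r$, $\bar F\sum_j\epsilon_j$, $\bar F\sum_l\delta_l$, and $\bar F^2\sum_{\mathcal E}|\rho_{jl}|$ are all at most $1/10$.

**Laws.** Under $P_*$, let $D,Y,U,V$ be independent and uniform on $\{0,1\}$, $\{-1,1\}$, and the two cubes. For $\omega\in\{-1,1\}$, put
$$f_{\omega,\lambda}(W)=a(U)^D\,R(U,V)\,\big[1+\omega Y\{M(V)-rD\}\big]\in[1/2,2].$$
By Lemma 1(a), $R$ integrates to one in each argument. Hence $z_\lambda=\int f_{\omega,\lambda}\,dP_*=(1+\int a)/2$ does not depend on $\omega$. Let $dP_{\omega,\lambda}=z_\lambda^{-1}f_{\omega,\lambda}\,dP_*$.

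Under this law the control covariates have density $R$, with uniform marginals. The odds are $a(U)$, and $\mathbb E[Y\mid D,X]=\omega M(V)-\omega rD$. The control variance is $1-M^2$. By Lemma 2, for small $c$,
$$P_{\omega,\lambda}\in\mathcal P^{\rm u}_\nu,\qquad \theta(P_{\omega,\lambda})=-\omega r\qquad\text{for every }\omega,\lambda.\tag{A.5}$$

Give $\lambda$ prior mass proportional to $z_\lambda^n$, and let $\bar P_\omega$ be the resulting mixture of the laws $P_{\omega,\lambda}^n$. For $S\subseteq\{1,\dots,n\}$, write
$$f_{\omega,S}=\mathbb E_\lambda\prod_{i\in S}f_{\omega,\lambda}(W_i).$$
The density of $\bar P_\omega$ relative to $P_*^n$ is $f_{\omega,\{1,\dots,n\}}/\mathbb E_\lambda z_\lambda^n$.

### A.3 Cancellation within a set of observations

For a set $S$ of observations, let $J$ be the largest $j\in\{1,\dots,N\}$ such that two of its $U$-values collide at resolution $k_j$. Put $J=0$ if there is none. Define $L$ in the same way from the $V$-values, and set
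$$h=J+L-N+1.$$

**Lemma 3 (Cancellation).** *Let $|S|=m$. If $h<0$, then $f_{1,S}=f_{-1,S}$. If $h\ge0$, then*
$$|f_{1,S}-f_{-1,S}|\le C_0^m(h+1)^32^{\zeta(h+1)}r.$$

*Proof. Step 1: averaging over the fine resolutions.* Consider the variables $F_j(U_i)$ with $j>J$ and $G_l(V_i)$ with $l>L$, for $i\in S$. By Lemma 1 they are mutually independent, with mean zero and variance one. They are also independent of the *coarse* signs, those with $j\le J$ or $l\le L$. Hence $f_{\omega,S}=\mathbb E_\lambda\prod_{i\in S}\bar f_\omega(W_i)$, where $\bar f_\omega$ is the mean of $f_{\omega,\lambda}$ given the coarse signs.

Write $a^D=\prod_j(1+D\epsilon_jF_j)$, and note that $R$ is affine in $(F_j)$. Averaging over $j>J$ therefore deletes the factors $1+D\epsilon_jF_j$ and replaces $F_j$ by $D\epsilon_j$ in $R$. What remains is a product of two affine functions of $(G_l)$. Averaging it over $l>L$ gives
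$$\bar f_\omega=a_J^D\Big[(1+A_{00}+DA_{10})\{1+\omega Y(M_L-rD)\}+\omega Y(A_{01}+DA_{11})\Big].\tag{A.6}$$
Here $a_J=\prod_{j\le J}(1+\epsilon_jF_j)$, $M_L=\sum_{l\le L}\delta_lG_l$, and, with sums over $\mathcal E$,
$$A_{00}=\sum_{j\le J,\,l\le L}\rho_{jl}F_jG_l,\qquad A_{10}=\sum_{j>J,\,l\le L}\epsilon_j\rho_{jl}G_l,$$
$$A_{01}=\sum_{j\le J,\,l>L}\rho_{jl}\delta_lF_j,\qquad A_{11}=\sum_{j>J,\,l>L}\epsilon_j\rho_{jl}\delta_l.$$
Let $\mathcal E_0=\{(j,l)\in\mathcal E:j\le J,\ l\le L\}$.

*Step 2: the case $h<0$.* Now $J+L\le N-2$, so $\mathcal E_0$ is empty and $A_{00}=0$. The sum $A_{10}$ runs over complete columns and $A_{01}$ over complete rows, all with indices below $N$. By (A.4) both vanish. These rows and columns also contribute zero to the last sum in (A.4), so $A_{11}=r$. Thus
$$\bar f_\omega=a_J^D(1+\omega YM_L).$$
Reversing all signs in $G_0,\dots,G_L$ exchanges $\omega$ and $-\omega$. This proves $f_{1,S}=f_{-1,S}$.

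*Step 3: the surviving terms when $h\ge0$.* No entry has both $j>J$ and $l>L$, so $A_{11}=0$. A column contributes to $A_{10}$ only if exactly one of its entries has $j>J$. This happens only for column $N-1-J$, and only if $J<N$. The same reasoning applies to rows. By (A.4),
$$A_{10}=-\epsilon_J\,\rho_{J,N-1-J}\,G_{N-1-J},\qquad A_{01}=-\rho_{N-1-L,L}\,\delta_L\,F_{N-1-L},\tag{A.7}$$
where the first is read as zero if $J=N$, and the second if $L=N$. The entries appearing in (A.7) belong to $\mathcal E_0$.

Call a row or column *active* if it meets $\mathcal E_0$. Let $\bar\epsilon$ and $\bar\delta$ be the sums of $\epsilon_j$ over active rows and of $\delta_l$ over active columns. Let $\bar\rho=\sum_{\mathcal E_0}|\rho_{jl}|$.

*Step 4: parity.* Delete the term $-rD$ from (A.6). Each factor changes by at most $6r$ and stays bounded by $3$. The product therefore changes by at most $6m3^{m-1}r$.

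Next substitute (A.7). Multiply every active $\epsilon_j$ by a variable $t_1$, every active $\delta_l$ by $t_2$, and every $\rho_{jl}$ by $t_3$. The mean of the product of the $m$ modified factors is a polynomial $\Phi_\omega(t_1,t_2,t_3)$. Reverse in turn the signs of the active rows, those of the active columns, and those of the inactive columns $l\le L$. This gives
$$\Phi_\omega(t_1,t_2,t_3)=\Phi_\omega(-t_1,t_2,-t_3)=\Phi_\omega(t_1,-t_2,-t_3)=\Phi_{-\omega}(t_1,-t_2,t_3).$$
By the first two symmetries, the three exponents of each monomial have the same parity. By the third, $\Phi_1(1,1,1)-\Phi_{-1}(1,1,1)$ is twice the sum of the coefficients of $\Phi_1$ whose three exponents are odd.

Put $\bar t_1=1/(\bar F\bar\epsilon)$, $\bar t_2=1/(\bar F\bar\delta)$, and $\bar t_3=1/(\bar F^2\bar\rho)$, each of which exceeds one. Define the norm of a polynomial by replacing its coefficients with their absolute values and evaluating at $(\bar t_1,\bar t_2,\bar t_3)$. This norm is submultiplicative. Each modified factor has norm at most $2e(3\cdot3+1)<55$, so $\Phi_1$ has norm at most $55^m$. A monomial with three odd exponents has weight at least $\bar t_1\bar t_2\bar t_3$. Therefore
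$$|f_{1,S}-f_{-1,S}|\le12m3^{m-1}r+2\cdot55^m\bar F^4\,\bar\epsilon\,\bar\delta\,\bar\rho.\tag{A.8}$$

*Step 5: the active amplitudes.* Active rows lie in $[J-h,J]$ and active columns in $[L-h,L]$, and $|\mathcal E_0|\le2(h+1)$. Take an active row $j'$, an active column $l'$, and $(j,l)\in\mathcal E_0$. By (A.3) and $j+l\le N$,
$$\epsilon_{j'}\delta_{l'}|\rho_{jl}|=r\,\frac{\epsilon_{j'}}{\epsilon_j}\frac{\delta_{l'}}{\delta_l}\le r\,2^{\zeta(j-J+h)+\zeta(l-L+h)}\le r\,2^{\zeta(h+1)}.$$
Hence $\bar\epsilon\bar\delta\bar\rho\le2(h+1)^32^{\zeta(h+1)}r$. Substituting in (A.8) completes the proof. ∎

### A.4 From clusters to the full sample

Join two observations if their $U$-values or their $V$-values collide at resolution $k_0$. A collision at any $k_j$ implies a collision at $k_0$.

**Lemma 4 (Counting clusters).** *Let $m\ge2$ covariate vectors be independent and uniform. The probability that their graph is connected and has given values $(J,L)$ is at most*
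$$m^m\Big(\frac{C_1}{k_0}\Big)^{m-1}\frac{k_0^2}{k_Jk_L},\qquad C_1=2\cdot4^{\max(d_U,d_V)}.$$

*Proof.* On this event, mark one pair whose $U$-values collide at $k_J$, if $J\ge1$. Mark one pair whose $V$-values collide at $k_L$, if $L\ge1$. At most two edges are marked, so they contain no cycle and extend to a spanning tree. By Cayley's formula there are at most $m^{m-2}m^2$ marked trees.

For a fixed tree, the torus differences along its edges are independent and uniform. An unmarked edge is present with probability at most $C_1/k_0$. A single mark multiplies this bound by $k_0/k_J$ or $k_0/k_L$. An edge carrying both marks has probability at most $C_1^2/(k_Jk_L)$. This is at most $(C_1/k_0)\,k_0^2/(k_Jk_L)$ because $k_0\ge C_1$. A union bound gives the result. ∎

*Proof of Theorem 1.* The design $(D_i,U_i,V_i)_{i\le n}$ has the same law under $\bar P_1$ and $\bar P_{-1}$. By Lemma 1(c), distinct components of the graph involve disjoint sets of signs. Hence $f_{\omega,\{1,\dots,n\}}=\prod_Sf_{\omega,S}$, with the product taken over components.

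Given the design, the outcome vectors of the components are thus independent. A component of size $m$ has conditional mass function $2^{-m}f_{\omega,S}/f^0_S$, where
$$f_S^0=\mathbb E_\lambda\prod_{i\in S}a(U_i)^{D_i}R(U_i,V_i).$$
Both $f_{\omega,S}$ and $f^0_S$ are at least $2^{-m}$. The Kullback–Leibler divergence between the two conditional laws is at most their chi-squared divergence, and hence at most
$$4^m\max_{(Y_i)_{i\in S}}(f_{1,S}-f_{-1,S})^2.$$
Singletons contribute zero by Lemma 3, since they have $h=1-N<0$.

Each $P_{\omega,\lambda}$ has density at most $4$ relative to $P_*$. Under either mixture, any $m$ covariate vectors therefore have joint density at most $4^m$. Bound the sum over components by the sum over all connected subsets. Lemmas 3 and 4, with $C_2=16C_0^2C_1$, give
$$\mathrm{KL}(\bar P_1,\bar P_{-1})\le r^2\sum_{m=2}^n\binom nm\frac{m^mC_2^m}{k_0^{m-1}}\ \sum_{J,L:\,h\ge0}(h+1)^62^{2\zeta(h+1)}\frac{k_0^2}{k_Jk_L}.\tag{A.9}$$

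Since $\binom nmm^m\le(en)^m$ and $k_0=2eC_2n$, the sum over $m$ is at most $k_0$.

For the second sum, write $L=N-J+h-1$. By (A.2), $k_L\ge k_{N-J}2^{bh-b-1}$ for $h\ge0$, and so
$$\frac{k_0^2}{k_Jk_L}\le2^{b+1}\,\frac{k_0}{k_N}\,2^{-\tau_J-bh}.$$
Because $2\zeta<b$, the second sum in (A.9) is at most $C\Lambda k_0/k_N$. Consequently
$$\mathrm{KL}(\bar P_1,\bar P_{-1})\le C\Lambda\,\frac{n^2r^2}{k_N}\le Cc^6.$$

For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. By (A.5), an estimator errs by at least $r$ when $\widehat\theta\ge0$ under $\bar P_1$, and when $\widehat\theta<0$ under $\bar P_{-1}$. Hence
$$\sup_{P\in\mathcal P^{\rm u}_\nu}\mathbb E_P(\widehat\theta-\theta)^2\ge\frac{r^2}2\big\{\bar P_1(\widehat\theta\ge0)+\bar P_{-1}(\widehat\theta<0)\big\}\ge\frac{r^2}4.$$
The theorem follows from $r=c^3\Lambda^{-3}n^{-\gamma}$ and the bounds on $\Lambda$. ∎

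## B Proofs of the upper bounds in Sections 3 and 4

### B.1 The product bias

Let $\Pi_U$ be the $L_2(Q_U)$ projection onto the span of $p_U$. The dimension of this span and $\sup_u|p_U(u)|^2$ are both at most $Ck_U$. For $s\le\max(s_a,s_\mu,s_R)$,
$$\|\Pi_Uf\|_\infty\le C\|f\|_\infty,\qquad \|f-\Pi_Uf\|\le C\|f\|_{C^s}k_U^{-s/d_U}.\tag{B.1}$$
The first bound follows from equivalence of norms for polynomials on one cube, and holds for any weight with values in $[1/H,H]$. The second follows from Taylor's theorem. The same facts hold for $\Pi_V$. Note also that $\pi_1$ and $1-\pi_1$ are at least $1/(1+H)$.

**Lemma 5 (Product of errors).**

(a) *$|\langle(I-\Pi_U)a,\,T(I-\Pi_V)\mu\rangle|\le C\mathcal B(k_U,k_V)$, and the same holds with $w$ in place of $a$.*

(b) *Let $\xi_1,\xi_2$ be independent random elements of the spans of $p_U,p_V$. Suppose $\mathbb E\langle\xi_i,f\rangle^2\le v\|f\|^2$ for every fixed $f$. Then, for fixed $h_1,h_2$,*
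$$\mathbb E\langle\xi_1+h_1,T(\xi_2+h_2)\rangle^2\le C\big\{v^2k_V+v\|h_1\|^2+v\|h_2\|^2+\langle h_1,Th_2\rangle^2\big\}.$$

*Proof.* (a) If $s_R>0$, then $Tf=\int R(\cdot,v)f(v)\,dQ_V(v)$ satisfies $\|Tf\|_{C^{s_R}}\le H\|f\|$. By (B.1), $\|(I-\Pi_U)T\|_{\rm op}\le Ck_U^{-\kappa_U}$. Applying this to the adjoint gives $\|T(I-\Pi_V)\|_{\rm op}\le Ck_V^{-\kappa_V}$. Both bounds are trivial if $s_R=0$. The inner product is at most
$$\|(I-\Pi_U)a\|\ \|(I-\Pi_U)T(I-\Pi_V)\|_{\rm op}\ \|(I-\Pi_V)\mu\|,$$
and (B.1) gives the claim.

(b) Expand into four terms. The two mixed terms have second moments at most $v\|h_2\|^2$ and $v\|h_1\|^2$. For an orthonormal basis $(e_i)$ of the span of $p_V$, independence gives
$$\mathbb E\langle\xi_1,T\xi_2\rangle^2\le v\,\mathbb E\|\xi_2\|^2=v\sum_i\mathbb E\langle\xi_2,e_i\rangle^2\le Cv^2k_V.\qquad∎$$

### B.2 Known or smooth marginals

*Proof of Proposition 1.* By Hoeffding's inequality, the four samples exist except with exponentially small probability, and $|\theta|\le2$. Condition on treatment indicators for which they exist. The four samples are then independent.

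We have $\mathbb E\widehat w=p_U'\Gamma_U^{-1}\int p_Uwq_U$. This is the $\widetilde q_U$-weighted projection of the bounded function $wq_U/\widetilde q_U$, so it is bounded. Moreover,
$$\mathbb E\widehat w-\Pi_Uw=p_U'\Gamma_U^{-1}\int p_U\,(\Pi_Uw)(q_U-\widetilde q_U),$$
which has norm at most $Ce_q$ by (B.1) and Bessel's inequality. The coefficient vector of $\widehat w$ has covariance matrix of operator norm at most $C/n$. It follows that
$$\mathbb E\langle\widehat w-\mathbb E\widehat w,f\rangle^2\le C\|f\|^2/n,\qquad \sup_u\mathbb E\widehat w(u)^2\le C(1+k_U/n).$$
The corresponding statements hold for $\widehat\mu$.

Given the fits, the variance of (4.1) is at most $Cn^{-1}\int(1+\widehat w^2)(1+\widehat\mu^2)\,dQ$. Since the fits are independent, its mean is at most $Cn^{-1}(1+k_U/n)(1+k_V/n)$.

Given the fits, (2.1) and (2.2) show that the bias is
$$\mathbb E_Q[w(\mu-\widehat\mu)]-\mathbb E_Q[\widehat w(\mu-\widehat\mu)]=\langle\widehat w-w,T(\widehat\mu-\mu)\rangle.$$
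Apply Lemma 5(b) with $v=C/n$, $h_1=\mathbb E\widehat w-w$, and $h_2=\mathbb E\widehat\mu-\mu$. These two functions are bounded, and Lemma 5(a) gives $|\langle h_1,Th_2\rangle|\le C(\mathcal B+e_q)$. The mean squared conditional bias is thus at most $C(k_V/n^2+1/n+\mathcal B^2+e_q^2)$. ∎

*Proof of Theorem 2.* Use Proposition 1 with $\widetilde q_U=\widetilde q_V=1$. If $\sigma\ge1/2$, take $k_U\asymp k_V\asymp n$. Then $\mathcal B\asymp n^{-\sigma}$, and the mean squared error is $O(1/n)$.

If $\sigma<1/2$, let $(x,y)$ attain the maximum in (3.1), so that $\mathcal B\le k_U^{-x}k_V^{-y}$. Take $(k_U,k_V)\asymp(n^{2-2\gamma},n)$ if $x\ge y$, and the reverse otherwise. The variance term is $O(n^{-2\gamma})$, and
$$\mathcal B\le Cn^{-(2-2\gamma)\max(x,y)-\min(x,y)}=Cn^{-\gamma}.$$

Theorem 1 supplies the lower bound for $\sigma<1/2$. For $\sigma\ge1/2$, take the laws with densities $1\pm cn^{-1/2}DY$ relative to $P_*$. They belong to $\mathcal P^{\rm u}_\nu$ and have targets $\pm cn^{-1/2}$. Their $n$-fold products have divergence $O(c^2)$, so the testing argument of Section A.4 applies. ∎

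*Proof of Corollary 1.* (a) With uniform marginals, $\int R^2=1+\int(R-1)^2$. The subclass therefore contains $\mathcal P^{\rm u}_{\sqrt\nu}$, and Theorems 1 and 2 apply.

(b) When $U=V$, the law $Q$ is singular with respect to $Q_U\otimes Q_V$, so the cost is infinite by Theorem 7 of ET. Use only the first average in (4.1), with $\widetilde q_V=1$. Its conditional variance has mean $O(1/n+k_V/n^2)$. Since $T=I$, its conditional bias is
$$\langle(I-\Pi_V)w,(I-\Pi_V)\mu\rangle-\langle w,\widehat\mu-\Pi_V\mu\rangle.$$
This has second moment $O(k_V^{-2\sigma}+1/n)$. Take $k_V\asymp n^{2/(1+2\sigma)}$. The comparison of exponents holds because $(t+\sigma)/(1+2t)$ is strictly increasing and $\max(\alpha,\beta)<\sigma$. ∎

*Proof of Corollary 2.* The class contains $\mathcal P^{\rm u}$, which gives the lower bound. On half of the sample, estimate $q_U$ by $p'\mathbb P_{\mathcal C}[p(U)]$. Here $\mathcal C$ contains the controls in that half, and $p$ is an orthonormal piecewise polynomial basis of degree $\lceil t\rceil$ with $k$ cells. Truncate the estimate to $[1/H,H]$, and set it to one if $\mathcal C$ is empty.

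The mean integrated squared error is $O(k/n+k^{-2t/d_U})$. The best $k$ gives $O(n^{-2t/(2t+d_U)})=O(n^{-2\gamma})$. Do the same for $q_V$. Apply Proposition 1 conditionally to the other half, with the tuning used for Theorem 2. ∎

### B.3 Unknown rough marginals

**Lemma 6 (The recursive fits).** *In either use of (4.2), let $b^*$ be the coefficient vector of $\Pi_Ua$ or $\Pi_V\mu$, respectively. For large $n$, uniformly on $\mathcal P$,*
$$\big\|\mathbb E[(b_{n_0}-b^*)(b_{n_0}-b^*)']\big\|_{\rm op}\le C\eta.$$

*Proof.* Let $k$ be the number of cells and $\Gamma=\mathbb E[(1-D_i)p_ip_i']$. The eigenvalues of $\Gamma$ lie in $[c_1,C]$ for a constant $c_1>0$. By (2.1), $\mathbb E[p_iZ_i]=\Gamma b^*$. Hence $\Delta_i=b_i-b^*$ satisfies
$$\Delta_i=(I-\eta\Gamma)\Delta_{i-1}+\eta\,u_i,$$
where $u_i$ is $p_i\{Z_i-(1-D_i)p_i'b_{i-1}\}$ minus its mean given the past. With $\Omega_i=\mathbb E[\Delta_i\Delta_i']$,
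$$\Omega_i=(I-\eta\Gamma)\Omega_{i-1}(I-\eta\Gamma)+\eta^2\mathbb E[u_iu_i'].$$

By (B.1), $Z_i-(1-D_i)p_i'b^*$ is bounded. Also $p_i$ is independent of $\Delta_{i-1}$, and $\mathbb E[p_ip_i']$ has bounded norm. For a unit vector $x$, therefore,
$$\mathbb E(x'u_i)^2\le\mathbb E\big[(x'p_i)^2(C+2p_i'\Omega_{i-1}p_i)\big]\le C(1+k\|\Omega_{i-1}\|_{\rm op}).$$
Since $\eta k\to0$, for large $n$
$$\|\Omega_i\|_{\rm op}\le\{(1-c_1\eta)^2+C\eta^2k\}\|\Omega_{i-1}\|_{\rm op}+C\eta^2\le(1-c_1\eta)\|\Omega_{i-1}\|_{\rm op}+C\eta^2.$$
As $|b^*|\le C$, iteration gives $\|\Omega_{n_0}\|_{\rm op}\le Ce^{-c_1\eta n_0}+C\eta$. The first term is $o(\eta)$ because $\eta n_0\asymp(\log n)^2$. ∎

*Proof of Theorem 3.* All bounds below are uniform on $\mathcal P$. Given the fits, the mean of $\widehat\psi-\psi$ is $(1-\pi_1)\langle\widehat a-a,T(\widehat\mu-\mu)\rangle$. By Lemmas 5 and 6, the second moment of this quantity is at most
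$$C\{\eta^2k_V+\eta k_U^{-2\alpha}+\eta k_V^{-2\beta}+\mathcal B^2\}=o(1/n).$$
Here we used $n\eta^2k_V\asymp1/\log n$, $\mathcal B\asymp\{n/(\log n)^7\}^{-\sigma}$, and $\sigma>1/2$.

Lemma 6 and (B.1) also give
$$\sup_u\mathbb E\{\widehat a(u)-a(u)\}^2\le C,\qquad \mathbb E\|\widehat a-a\|^2\le C(\eta k_U+k_U^{-2\alpha})\to0,$$
and likewise for $\widehat\mu$. Moreover,
$$|\widehat\psi-\psi|\le C\big(|\widehat a-a|+|\widehat\mu-\mu|+|\widehat a-a|\,|\widehat\mu-\mu|\big).$$
Independence of the fits then yields $\mathbb E(\widehat\psi-\psi)^2\to0$. Combining the conditional mean and variance gives $\mathbb E\{\mathbb P_I(\widehat\psi-\psi)\}^2=o(1/n)$.

Since $\psi=\theta D+\pi_1\phi_D$,
$$\widetilde\theta-\theta-\mathbb P_I\phi_D=\frac{\mathbb P_I(\widehat\psi-\psi)+(\pi_1-\widehat\pi_1)\mathbb P_I\phi_D+\theta(\mathbb P_ID-\widehat\pi_1)}{\widehat\pi_1}.$$
The denominator is bounded away from zero. The second term in the numerator has second moment $O(n^{-2})$, by Cauchy–Schwarz and fourth-moment bounds for averages of bounded variables. The third term is bounded and vanishes except with exponentially small probability.

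Finally, $\mathbb P_I\phi_D$ differs from the full-sample average by a centered term with variance $V_D(1/|I|-1/n)=o(1/n)$. This proves the first claim. If $s_R>0$, then $R\le H$, and the second claim follows from (2.3). ∎
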